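# SHARP COHERENCE CONDITIONS FOR JOINT BLOCK SPARSE RECOVERY IN TERMS OF SIGNAL ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study greedy recovery of $L$ signals with a common pattern of $K$ non-zero blocks, where $K$ is known and the noise is bounded. For mutual subspace incoherence $\mu$, the known guarantee for subspace matching pursuit requires $2K<1+1/\mu$, however large $L$ is. We replace $2K$ by $K+s$, where $s\in[1,K]$ measures the alignment of the normalized signal blocks, and we also reduce the noise constant. The guarantee is deterministic and needs no further assumption. With a margin of $O(K^{2/3})$ in this condition, $O(K^{2/3})$ extra iterations and a pruning step, the algorithm tolerates noise of Frobenius norm up to $1/\sqrt2-O(K^{-2/3})$ times that of the weakest block contribution. For every integer bound $m$ on $s$ with $K/L\le m\le K$, we also find the exact sparsity and noise limits of arbitrary decoders, in the worst case over sensing matrices. In this range our noiseless condition is optimal, and the pruned algorithm is asymptotically optimal in sparsity and noise simultaneously.

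*Index Terms*— Block sparse signal, multiple measurement vectors, subspace matching pursuit, mutual subspace incoherence, minimax support recovery

## 1. INTRODUCTION AND SYSTEM MODEL

A block sparse vector has its non-zero entries confined to a few groups of coordinates. In the multiple measurement vector (MMV) problem, several such vectors with the same active groups are recovered together. Joshi and Kannu [1] extended subspace matching pursuit (SMP) [2] to this problem. Their simulations improve as the vectors become less correlated, but their guarantee is the same as for one vector. In this paper we prove a guarantee that captures this effect.

Let $\boldsymbol A=[\boldsymbol A_1\cdots\boldsymbol A_P]$ have blocks $\boldsymbol A_i\in\mathbb R^{M\times D}$ of rank $D$. We observe

$$\boldsymbol Y=\boldsymbol{AX}+\boldsymbol V=\sum_{i\in\mathcal S}\boldsymbol A_i\boldsymbol X_i+\boldsymbol V,\qquad \|\boldsymbol V\|_F\le\eta. \tag{1}$$

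Here $\boldsymbol X_i\in\mathbb R^{D\times L}$, and the sparsity pattern $\mathcal S=\{i:\boldsymbol X_i\ne\boldsymbol 0\}$ has known size $K<P$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

Let the columns of $\boldsymbol Q_i$ be an orthonormal basis of $\mathrm{col}(\boldsymbol A_i)$. The mutual subspace incoherence is $\mu(\boldsymbol A)=\max_{i\ne l}\|\boldsymbol Q_i^T\boldsymbol Q_l\|$. Throughout, $\mu\in(0,1)$ is an upper bound on $\mu(\boldsymbol A)$, and

$$N=1+\frac1\mu,\qquad w_i=\|\boldsymbol A_i\boldsymbol X_i\|_F,\qquad w=\min_{i\in\mathcal S}w_i .$$

Theorem 1 of [1] states that the algorithm SMP-MMV finds $\mathcal S$ if

$$(2K-1)\mu+2\epsilon/w_{\min}<1. \tag{2}$$

There, $\epsilon$ bounds the norm of each noise column, and $w_{\min}$ is the smallest column norm among the matrices $\boldsymbol A_i\boldsymbol X_i$, $i\in\mathcal S$. Taking $\eta=\sqrt L\epsilon$ gives $\eta/w\le\epsilon/w_{\min}$.

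The factor $2K-1$ is standard in coherence guarantees [3–7], including recent treatments of noise [8, 9], and it is sharp for unrestricted signals [10]. It can be lowered if part of the support is known [11] or if the magnitudes decay [12]. The decay approach was extended to block MMV in [13]. Average case results require random coefficients [14–16].

The rank $r\le L$ of the data also helps [17]. For $D=1$, uniqueness holds when $2K<1/\mu+r$ [6], which adds at most $(L-1)/2$ to the bound on $K$. Our gain is multiplicative. For example, for $D=1$ and normalized rows forming a tight frame, the bound $K<N/2$ becomes $K<NL/(L+1)$, for arbitrary row magnitudes.

The closest analysis is that of Herzet et al. [11], who obtain the sharp condition $(2K-l-1)\mu<1$ for $D=L=1$ when $l$ correct indices are given. Our noiseless condition has this form with $l=K-s$, although no index is given. Our projected Gram bound and equiangular matrices are block versions of tools from [10, 11].

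Section 2 treats the MMV model. Section 3 treats the generalized model (GMMV), where each vector has its own sensing matrix [1, 18]. Section 4 evaluates the bounds.

## 2. MMV RECOVERY

### 2.1. Recovery Algorithm

The algorithm has an integer parameter $q\ge0$.

Step 1. Set $\boldsymbol R=\boldsymbol Y$ and $\Gamma=\emptyset$.

Step 2. Add to $\Gamma$ an index $i\notin\Gamma$ that maximizes $\|\boldsymbol Q_i^T\boldsymbol R\|_F$. Ties are broken arbitrarily.

Step 3. Fit $\boldsymbol Y$ by $\sum_{i\in\Gamma}\boldsymbol A_i\hat{\boldsymbol X}_i$ in least squares, and let $\boldsymbol R$ be the residual.

Step 4. If $|\Gamma|<\min\{K+q,P\}$, return to Step 2.

Step 5. Output the $K$ indices in $\Gamma$ with the largest $\|\boldsymbol A_i\hat{\boldsymbol X}_i\|_F$.

For $q=0$ this is SMP-MMV [1]. For $q\ge1$ we call it *pruned SMP-MMV*. Extra iterations and pruning are familiar devices [19, 20].

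### 2.2. Recovery Guarantees

For $i\in\mathcal S$, write $\boldsymbol A_i\boldsymbol X_i=w_i\boldsymbol Q_i\boldsymbol U_i$, so that $\|\boldsymbol U_i\|_F=1$. We define the *alignment* of the signal as

$$s=\max_{\mathcal J\subseteq\mathcal S}\ \max_{\|\boldsymbol E_i\|\le1}\Big(2\Big\|\sum_{i\in\mathcal J}\boldsymbol E_i\boldsymbol U_i\Big\|_F-|\mathcal J|\Big), \tag{3}$$

where the $\boldsymbol E_i$ are $D\times D$ matrices. It depends neither on the magnitudes $w_i$ nor on the choice of bases, and $1\le s\le K$.

The value $s=K$ requires all $\boldsymbol E_i\boldsymbol U_i$ to be the same matrix of unit norm. This is possible exactly when all $\boldsymbol U_i^T\boldsymbol U_i$ coincide, as they do for identical unknown vectors.

**Theorem 1.** *SMP-MMV identifies $\mathcal S$ from (1) if*

$$(K+s-1)\mu+\sqrt{2(1+\mu)}\;\frac{\eta}{w}<1. \tag{4}$$

Since $s\le K$ and $\mu<1$, condition (2) always implies (4).

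*Proof.* We first analyze a wrong selection for general $q$, as Theorem 2 needs this too. Put $\boldsymbol E_{kk}=\boldsymbol I$ and $\boldsymbol E_{kl}=-\boldsymbol Q_k^T\boldsymbol Q_l/\mu$ for $k\ne l$. Then

$$\boldsymbol Q_k^T\boldsymbol Q_l=(1+\mu)\big(\delta_{kl}\boldsymbol I-\boldsymbol E_{kl}/N\big),\qquad\|\boldsymbol E_{kl}\|\le1. \tag{5}$$

Suppose that $|\Gamma\setminus\mathcal S|\le q$, that $\mathcal S\not\subseteq\Gamma$, and that Step 2 selects $b\notin\mathcal S$. Let $\Pi_\Gamma^\perp$ project onto the orthogonal complement of the blocks in $\Gamma$, and set $\nu_k=\|\boldsymbol Q_k^T\Pi_\Gamma^\perp\boldsymbol V\|_F$. The Gram matrix of any $n$ of the bases has norm at most $1+(n-1)\mu$. Hence, for every index set $\mathcal I$,

$$\sum_{k\in\mathcal I}\nu_k^2\le\big(1+(|\mathcal I|-1)\mu\big)\eta^2. \tag{6}$$

The signal part of the residual can be written as

$$\Pi_\Gamma^\perp\boldsymbol{AX}=\frac1{1+\mu}\sum_{l\in\mathcal S\cup\Gamma}\boldsymbol Q_l\boldsymbol Z_l,$$

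where $\boldsymbol Z_i=(1+\mu)w_i\boldsymbol U_i$ for $i\in\mathcal S\setminus\Gamma$. Set $\boldsymbol Z_l=\boldsymbol 0$ outside $\mathcal S\cup\Gamma$, and define

$$\boldsymbol H_k=\frac1N\sum_l\boldsymbol E_{kl}\boldsymbol Z_l,\qquad a=\max_{1\le k\le P}\|\boldsymbol H_k\|_F.$$

By (5), $\boldsymbol Q_k^T\Pi_\Gamma^\perp\boldsymbol{AX}=\boldsymbol Z_k-\boldsymbol H_k$. This vanishes for $k\in\Gamma$, so

$$\|\boldsymbol Z_l\|_F\le a,\qquad l\in\Gamma. \tag{7}$$

The score of $b$ is at most $a+\nu_b$. The score of $i\in\mathcal S\setminus\Gamma$ is at least $(1+\mu)w_i-a-\nu_i$. Since $b$ was selected,

$$(1+\mu)w_i\le2a+\nu_b+\nu_i,\qquad i\in\mathcal S\setminus\Gamma. \tag{8}$$

We now bound $a$. Choose $k$ and $\boldsymbol W$ with $\|\boldsymbol W\|_F=1$ and $a=\langle\boldsymbol W,\boldsymbol H_k\rangle$. Let

$$\xi_i=\langle\boldsymbol W,\boldsymbol E_{ki}\boldsymbol U_i\rangle\le1,\qquad \mathcal J=\{i\in\mathcal S\setminus\Gamma:\xi_i>0\}.$$

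By (3),

$$2\sum_{i\in\mathcal J}\xi_i\le|\mathcal J|+s. \tag{9}$$

The sum $Na=\sum_{l\in\mathcal S\cup\Gamma}\langle\boldsymbol W,\boldsymbol E_{kl}\boldsymbol Z_l\rangle$ has at most $K+q$ terms. Each term outside $\mathcal J$ is at most $a$, either by (7) or because it is non-positive. Using (8) on $\mathcal J$ gives

$$Na\le(K+q-|\mathcal J|)a+\sum_{i\in\mathcal J}\xi_i(2a+\nu_b+\nu_i).$$

Together with (9), this yields

$$(N-K-s-q)\,a\le\sum_{i\in\mathcal J}\xi_i(\nu_b+\nu_i). \tag{10}$$

Now assume (4), so that $K+s<N$. Consider the first wrong selection, with $q=0$. By (6), $\nu_b+\nu_i\le\eta':=\sqrt{2(1+\mu)}\,\eta$. From (9) and (10) we get $2a\le(K+s)\eta'/(N-K-s)$. Then (8) gives

$$(1+\mu)w\le\frac{N\eta'}{N-K-s}.$$

This says that $w\big(1-(K+s-1)\mu\big)\le\eta'$, contradicting (4). □

To relate $s$ to the correlation among the unknown vectors, let

$$\boldsymbol C=\sum_{i\in\mathcal S}\boldsymbol U_i^T\boldsymbol U_i\in\mathbb R^{L\times L},\qquad \mathrm{tr}\,\boldsymbol C=K.$$

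This is the Gram matrix of the $L$ vectors after each block is normalized. Let $\sigma$ be the sum of its $\min\{D,L\}$ largest eigenvalues.

**Corollary 1.** *We have $s\le\sigma$. Without noise, SMP-MMV recovers $\boldsymbol X$ if $K+s<N$, and hence if $K+\sigma<N$. In particular, suppose $L\ge D$ and $\boldsymbol C=\frac KL\big((1-\rho)\boldsymbol I+\rho\boldsymbol 1\boldsymbol 1^T\big)$ with $0\le\rho\le1$. Then it suffices that*

$$K<\frac{1+1/\mu}{1+\rho+(1-\rho)D/L}. \tag{11}$$

*Proof.* Let $\boldsymbol\Pi$ project onto the row space of $\sum_{\mathcal J}\boldsymbol E_i\boldsymbol U_i$, which has dimension at most $D$. Since $2x-1\le x^2$,

$$2\Big\|\sum_{\mathcal J}\boldsymbol E_i\boldsymbol U_i\Big\|_F-|\mathcal J|\le\sum_{\mathcal J}\big(2\|\boldsymbol U_i\boldsymbol\Pi\|_F-1\big)\le\mathrm{tr}(\boldsymbol{C\Pi})\le\sigma.$$

Theorem 1 gives $\mathcal S$. Least squares then gives $\boldsymbol X$, because $(K-1)\mu<1$ makes the active columns independent. In the last case, $\sigma=K(\rho+(1-\rho)D/L)$. □

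The noise allowed by (4) shrinks as $K+s$ approaches $N$. Pruning removes this loss outside a narrow window. We need the following bound.

**Lemma 1.** *Let $|\mathcal T|=t<N$, and let $\boldsymbol G$ be the Gram matrix of $\boldsymbol Q_{\mathcal T}=[\boldsymbol Q_i]_{i\in\mathcal T}$. Then $\boldsymbol G$ is invertible. There are matrices $\boldsymbol B_{kl}=\boldsymbol B_{lk}^T$ of norm at most $1/(N-t)$ such that*

$$(\boldsymbol G^{-1})_{kl}=(\delta_{kl}\boldsymbol I+\boldsymbol B_{kl})/(1+\mu),\qquad k,l\in\mathcal T,$$

$$\boldsymbol Q_k^T\Pi_{\mathcal T}^\perp\boldsymbol Q_l=(1+\mu)(\delta_{kl}\boldsymbol I-\boldsymbol B_{kl}),\qquad k,l\notin\mathcal T.$$

*Proof.* The block matrix $(\boldsymbol E_{kl})_{k,l\in\mathcal T}$ has norm at most $t<N$. By (5), $\boldsymbol G^{-1}$ is therefore given by a Neumann series. Substitute this series into $\Pi_{\mathcal T}^\perp=\boldsymbol I-\boldsymbol Q_{\mathcal T}\boldsymbol G^{-1}\boldsymbol Q_{\mathcal T}^T$. Both identities follow, with

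$$\boldsymbol B_{kl}=\sum_{p\ge1}N^{-p}\sum_{i_1,\dots,i_{p-1}\in\mathcal T}\boldsymbol E_{ki_1}\boldsymbol E_{i_1i_2}\cdots\boldsymbol E_{i_{p-1}l},$$

where the first term is $\boldsymbol E_{kl}/N$. The norm is at most $\sum_{p\ge1} t^{p-1}N^{-p}=1/(N-t)$. □

**Theorem 2.** *Let $q\ge1$ and $d=N-K-s-q>0$. Pruned SMP-MMV identifies $\mathcal S$ from (1) if*

$$w>\eta\,\max\left\{\sqrt{2+\frac4{N-K-q}},\ \ 1+\frac{1+2K/d}{\sqrt{q+1}}+\frac{\sqrt{8K}}d\right\}. \tag{12}$$

*Proof.* We first show that the final set $\Gamma$ contains $\mathcal S$. If it does not, at least $q+1$ wrong indices were selected. Every selection $b$ satisfies

$$\|\Pi_{\Gamma\cup\{b\}}^\perp\boldsymbol V\|_F^2\le\|(\boldsymbol I-\boldsymbol Q_b\boldsymbol Q_b^T)\Pi_\Gamma^\perp\boldsymbol V\|_F^2=\|\Pi_\Gamma^\perp\boldsymbol V\|_F^2-\nu_b^2.$$

So one of the first $q+1$ wrong selections has $\nu_b\le\eta/\sqrt{q+1}$. Just before that selection $|\Gamma\setminus\mathcal S|\le q$, and (8) and (10) apply.

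Since $(K-1)\mu<1$, inequality (6) gives $\sum_{i\in\mathcal S}\nu_i\le\sqrt{2K}\eta$. Thus (10) gives $da\le K\nu_b+\sqrt{2K}\eta$. By (8) and $\nu_i\le\eta$,

$$w\le\eta+\Big(1+\frac{2K}d\Big)\nu_b+\frac{\sqrt{8K}}d\,\eta,$$

which contradicts (12).

It remains to check Step 5. Apply Lemma 1 with $\mathcal T=\Gamma\supseteq\mathcal S$. In the bases $\boldsymbol Q_i$, the error of the fitted coefficients is $\boldsymbol F=\boldsymbol G^{-1}\boldsymbol Q_\Gamma^T\boldsymbol V$.

Take $i\in\mathcal S$ and $b\in\Gamma\setminus\mathcal S$. The squared norm of the map $\boldsymbol V\mapsto(\boldsymbol F_i,\boldsymbol F_b)$ equals the norm of the corresponding $2\times2$ block submatrix of $\boldsymbol G^{-1}$. This is at most $1+2/(N-K-q)$. Hence

$$\|\boldsymbol F_i\|_F+\|\boldsymbol F_b\|_F\le\eta\sqrt{2+\frac4{N-K-q}}<w.$$

Every true block therefore has a larger fitted norm than every wrong block. □

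**Corollary 2.** *With $q=\lceil20K^{2/3}\rceil$, pruned SMP-MMV identifies $\mathcal S$ if*

$$K+s+2q\le N\qquad\text{and}\qquad w>\sqrt{2+4/q}\;\eta. \tag{13}$$

*Proof.* Here $d\ge q$, so the first entry of the maximum in (12) is at most $\sqrt{2+4/q}$. The second is at most $1+20^{-1/2}+2\cdot20^{-3/2}+\sqrt8/20<1.39<\sqrt2$. □

### 2.3. Limits of Recovery

We now allow any decoder, with unlimited computation and knowledge of all parameters. For a given $\boldsymbol A$ and $w_0>0$, let $\mathcal X$ be the class of signals with $K$ non-zero blocks, $s\le m$ and $w\ge w_0$.

**Theorem 3.** *Fix $D,L,K,\mu$ and an integer $m$ with $K/L\le m\le K$. Put $g=N-K$. The following are equivalent.*

*(a) For all $M,P$ and every $\boldsymbol A$ with $\mu(\boldsymbol A)\le\mu$, some decoder identifies the pattern of every $\boldsymbol X\in\mathcal X$ under all noise with $\|\boldsymbol V\|_F\le\eta$.*

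*(b) $K+m<N$ and*

$$\frac{\eta^2}{w_0^2}<\frac{1+\mu}2\,\min\left\{\frac{g-1}{g+1},\ \frac{m(g-m)}{g+m}\right\}. \tag{14}$$

*Proof.* A decoder exists exactly when $\|\boldsymbol A(\boldsymbol X-\boldsymbol X')\|_F>2\eta$ for all $\boldsymbol X,\boldsymbol X'\in\mathcal X$ with different patterns $\mathcal S,\mathcal S'$.

*(b) implies (a).* Let $\mathcal T=\mathcal S\cap\mathcal S'$ have size $K-n$, where $n\ge1$. For each of the $2n$ indices $k$ in the symmetric difference, let $w_k$ and $\boldsymbol U_k$ refer to the signal that is active at $k$. With $\boldsymbol B_{kl}$ from Lemma 1, define

$$c_{kl}=(g+n)\,|\langle\boldsymbol U_k,\boldsymbol B_{kl}\boldsymbol U_l\rangle|=c_{lk}.$$

The matrices $\pm(g+n)\boldsymbol B_{kl}$ have norm at most one. By (3), the sum of $c_{kl}$ over $l\in\mathcal S\setminus\mathcal T$ is at most $\min\{n,(n+m)/2\}$. The same holds for $\mathcal S'\setminus\mathcal T$. Thus the symmetric matrix $(c_{kl})$ has row sums, and hence norm, at most $n+\min\{n,m\}$.

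Applying $\Pi_{\mathcal T}^\perp$ and Lemma 1, we obtain

$$\begin{aligned}\|\boldsymbol A(\boldsymbol X-\boldsymbol X')\|_F^2&\ge(1+\mu)\Big(\sum_kw_k^2-\frac1{g+n}\sum_{k,l}c_{kl}w_kw_l\Big)\\&\ge2(1+\mu)w_0^2\,\frac{n\,(g-\min\{n,m\})}{g+n}.\end{aligned}$$

The last fraction is concave in $n$ on $[1,m]$ and increasing for $n\ge m$. Its minimum is therefore at $n=1$ or $n=m$. By (14), the squared distance exceeds $4\eta^2$.

*(a) implies (b).* First suppose $K+m\le N$, and take $n\in\{1,m\}$. The matrix $(1+\mu)\boldsymbol I-\mu\boldsymbol 1\boldsymbol 1^T$ of order $K+n$ is positive semidefinite. So there are $K+n$ unit vectors $\boldsymbol a_i$ with pairwise inner products $-\mu$. Let $\boldsymbol A_i=\boldsymbol a_i\otimes\boldsymbol I_D$. Split the indices into sets $\mathcal J,\mathcal J',\mathcal T$ of sizes $n,n,K-n$.

Fix a unit vector $\boldsymbol p\in\mathbb R^D$ and an orthonormal basis $\boldsymbol e_1,\dots,\boldsymbol e_L$ of $\mathbb R^L$. Since $K\le mL$, we can give each $i\in\mathcal T$ a label $r(i)\in\{1,\dots,L\}$ so that label $1$ is used at most $m-n$ times and every other label at most $m$ times. For $\tau=2n/(g+n)$ and a large $\Lambda$, define two signals:

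| | $i\in\mathcal J$ | $i\in\mathcal J'$ | $i\in\mathcal T$ |
|---|---|---|---|
| $\boldsymbol X_i/w_0$ | $\boldsymbol p\boldsymbol e_1^T$ | $\boldsymbol 0$ | $\Lambda\boldsymbol p\boldsymbol e_{r(i)}^T$ |
| $\boldsymbol X_i'/w_0$ | $\boldsymbol 0$ | $-\boldsymbol p\boldsymbol e_1^T$ | $\Lambda\boldsymbol p\boldsymbol e_{r(i)}^T-\tau\boldsymbol p\boldsymbol e_1^T$ |

We check that both belong to $\mathcal X$. The magnitude condition holds for large $\Lambda$. For the alignment, give label $1$ to $\mathcal J$ and $\mathcal J'$. Consider a set of $h$ active blocks of one signal, of which $h_r\le m$ have label $r$.

If at most one label occurs, the expression in (3) is at most $h\le m$. Otherwise $h_*=\max_r h_r<h$, and for $\boldsymbol X$ the expression is at most

$$2\Big(\sum_rh_r^2\Big)^{1/2}-h\le2\sqrt{h_*h}-h<h_*\le m.$$

As $\Lambda\to\infty$, the normalized blocks of $\boldsymbol X'$ converge to those of $\boldsymbol X$, up to signs and indexing. The finitely many strict inequalities therefore persist, and $\boldsymbol X'\in\mathcal X$ for large $\Lambda$.

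Using (5) and $2n+(K-n)\tau=N\tau$, we compute

$$\begin{aligned}\|\boldsymbol A(\boldsymbol X-\boldsymbol X')\|_F^2&=(1+\mu)w_0^2\big(2n+(K-n)\tau^2-N\tau^2\big)\\&=2(1+\mu)w_0^2\,\frac{n(g-n)}{g+n}.\end{aligned}$$

By (a), this exceeds $4\eta^2$ for both choices of $n$, which gives (b).

Finally, if $K+m>N$, use the same construction with the smaller coherence $1/(K+m-1)$ and $n=m$. The distance is then zero, so (a) fails. □

### 2.4. Remarks on Recovery

*Optimality.* In the range of Theorem 3, SMP-MMV attains the noiseless limit $K+m<N$ exactly. The right side of (14) is less than $1/2$, so every decoder needs $w_0>\sqrt2\eta$. Corollary 2 meets both requirements up to factors $1+O(K^{-1/3})$. We do not claim that the greedy algorithm attains (14) exactly.

The examples fit the model of [1]. If the $\boldsymbol e_r$ have no zero entries, all columns of each signal have the same pattern. A direct sum with any wide matrix of incoherence at most $\mu$ makes the system underdetermined.

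*A prescribed correlation.* Let $\boldsymbol C$ be positive semidefinite with trace $K$. Suppose $\sigma$ is an integer and $K-\sigma\ge L-D\ge0$. Separating the top $D$ eigenvalues gives $\boldsymbol C=\sigma\boldsymbol U^T\boldsymbol U+\boldsymbol C'$, with $\boldsymbol U\in\mathbb R^{D\times L}$ and $\|\boldsymbol U\|_F=1$.

A positive semidefinite matrix whose trace is an integer at least its rank is a sum of rank one projections [21]. Hence $\boldsymbol C'=\sum_{i=1}^{K-\sigma}\boldsymbol f_i\boldsymbol f_i^T$ with unit vectors $\boldsymbol f_i$. In the construction above, take $n=\sigma$ and $N=K+\sigma$, and replace $\boldsymbol p\boldsymbol e_1^T$ by $\boldsymbol U$ and $\boldsymbol e_{r(i)}$ by $\boldsymbol f_i$. Then $\boldsymbol{AX}=\boldsymbol{AX}'$. The signal $\boldsymbol X$ has correlation matrix $\boldsymbol C$, and that of $\boldsymbol X'$ is arbitrarily close to it. In this sense the condition $K+\sigma<N$ is also sharp.

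*The need to modify the algorithm.* Suppose $2K<N$. Take $K+1$ equiangular blocks as above, $\boldsymbol X_i=\boldsymbol p\boldsymbol e_1^T$ for $i\le K$, and $\boldsymbol V=-\eta\boldsymbol A_{K+1}\boldsymbol p\boldsymbol e_1^T$. The true blocks have initial score $1-(K-1)\mu+\mu\eta$, and the wrong block has score $K\mu+\eta$. So SMP-MMV with $q=0$ fails once $(1-\mu)\eta>1-(2K-1)\mu$.

*Convex relaxation.* Minimizing the sum of row norms does not attain our bound. Let $D=1$, and let the columns of $\boldsymbol A$ be the $N$ unit vertices of a regular simplex, which sum to zero. Let the non-zero rows of $\boldsymbol X$ contain $K/L$ copies of each $\boldsymbol e_r^T$, so that $\sigma=K/L$.

Subtracting $tL^{-1/2}\sum_r\boldsymbol e_r^T$ from every row preserves $\boldsymbol{AX}$. The sum of row norms has right derivative $N-K-K/\sqrt L$ at $t=0$. Thus the convex program fails, while SMP-MMV succeeds, whenever

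$$\frac N{1+1/\sqrt L}<K<\frac N{1+1/L}.$$

## 3. GMMV RECOVERY

### 3.1. Recovery Algorithm

Now $\boldsymbol y^{(j)}=\boldsymbol A^{(j)}\boldsymbol x^{(j)}+\boldsymbol v^{(j)}$ for $j=1,\dots,L$. Let $\boldsymbol A_i$ and $\boldsymbol Q_i$ denote the maps from $\mathbb R^{D\times L}$ to $\mathbb R^{M\times L}$ that act on column $j$ by $\boldsymbol A_i^{(j)}$ and by its orthonormal basis, respectively. We run Steps 1–5 with these maps, reading transposes as adjoints. Step 2 then sums squared norms over $j$, whereas the GMMV rule of [1] sums unsquared norms.

### 3.2. Recovery Guarantees

Let $\mu\ge\max_j\mu(\boldsymbol A^{(j)})$. Define $w_i$, $\boldsymbol U_i$ and $\boldsymbol E_{kl}$ as before, and put

$$s_{\boldsymbol A}=\max_k\max_{\mathcal J\subseteq\mathcal S}\Big(2\Big\|\sum_{i\in\mathcal J}\boldsymbol E_{ki}\boldsymbol U_i\Big\|_F-|\mathcal J|\Big)\le K.$$

**Theorem 4.** *Theorems 1 and 2 and Corollary 2 hold for this GMMV algorithm with $s_{\boldsymbol A}$ in place of $s$.*

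*Proof.* Each $\boldsymbol Q_i$ is an isometry, $\|\boldsymbol Q_k^T\boldsymbol Q_l\|\le\mu$ for $k\ne l$, and Step 3 is an orthogonal projection. These facts give (5)–(8) and Lemma 1. The alignment enters the proofs only through (9), which holds with $s_{\boldsymbol A}$ by definition. □

**Corollary 3.** *Let $\boldsymbol c_1,\dots,\boldsymbol c_P\in\{\pm1\}^L$ satisfy $|\boldsymbol c_i^T\boldsymbol c_l|\le L/4$ for $i\ne l$. Form $\boldsymbol A^{(j)}$ by multiplying block $i$ of a fixed matrix of incoherence at most $\mu$ by $c_{ij}$. For identical unknown vectors, the algorithm with $q=0$ identifies the pattern whenever*

$$\big(K+\tfrac12\big)\mu+\sqrt{2(1+\mu)}\;\eta/w\le1.$$

*Proof.* Use the same bases for all $j$. Then $\boldsymbol U_i=\boldsymbol u_i\boldsymbol c_i^T/\sqrt L$ with $\|\boldsymbol u_i\|=1$, and each $\boldsymbol E_{ki}$ acts by left multiplication. For $|\mathcal J|=n$, expanding the square gives

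$$\Big\|\sum_{\mathcal J}\boldsymbol E_{ki}\boldsymbol U_i\Big\|_F^2\le n+\frac{n(n-1)}4 .$$

So $s_{\boldsymbol A}\le\max_{n\le K}(\sqrt{n^2+3n}-n)<3/2$, and Theorem 4 applies. □

### 3.3. Remarks on Recovery

Such sign vectors exist when $L\ge64\ln P$. Indeed, a random pair violates the condition with probability at most $2e^{-L/32}$, and a union bound over pairs applies.

For identical unknowns without noise, Corollary 3 allows $K\le1/\mu-1/2$. With a single sensing matrix, no decoder can guarantee recovery beyond $K<(1+1/\mu)/2$. This follows from the construction in Theorem 3 with $n=m=K$ and $\boldsymbol e_1=\boldsymbol 1/\sqrt L$. GMMV therefore has a provable advantage even when all its matrices have the same incoherence.

Theorem 4 uses the largest incoherence, so it does not replace the averaged condition in [1, Theorem 2] when the incoherences differ.

## 4. NUMERICAL EXAMPLES

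The following values are evaluations of the bounds, not simulations. The table gives the largest $K$ allowed in the noiseless case for $D=1$ and $\mu=1/199$.

| $L$ | Condition (2) | Uniqueness bound [6], rank $L$ | (11), $\rho=0.5$ | (11), $\rho=0$ |
|---|---|---|---|---|
| 2 | 99 | 100 | 114 | 133 |
| 4 | 99 | 101 | 123 | 159 |
| 16 | 99 | 107 | 130 | 188 |

For a noisy example, take $K=1000$, $s=100$, $L\ge10$ and $\mu=1/1599$.

- Condition (2) fails even without noise.
- By Theorem 1, SMP-MMV succeeds if $w>4.53\,\eta$.
- By Theorem 2, pruned SMP-MMV with $q=200$ succeeds if $w>1.84\,\eta$.
- By Theorem 3, the limit for arbitrary decoders is $w\approx1.416\,\eta$.

## 5. CONCLUSIONS

We showed that the factor $2K$ in the coherence guarantee of SMP-MMV can be replaced by $K+s$, which quantifies the benefit of weakly correlated unknown vectors without a random model. For integer alignment bounds between $K/L$ and $K$, no decoder has a better worst-case noiseless guarantee, and we determined the exact noise limit. Extra iterations and pruning approach both limits as $K$ grows. The sufficient conditions extend to GMMV with a squared norm selection rule and the largest incoherence.
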